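# The Computational Sample Complexity of Latent-Tree Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree-structured Ising model observed only at its $n$ leaves is the standard two-state model of evolution. Its leaf distribution can be learned from $\tilde O(n)$ samples if running time is ignored. When the tree is unknown, however, the best published polynomial-time guarantee requires $\tilde O(n^{14})$ samples. Choo, Dagan, Daskalakis and Kandiros asked whether a statistical-computational gap exists.

We answer this question for unknown trees and determine the size of the gap. We first show that, under the planted clique conjecture, every polynomial-time learner needs $n^2$ samples up to logarithmic factors. We then give a polynomial-time proper learner that reaches Kullback–Leibler (KL) divergence $\kappa$ from $\tilde O(n^2/\kappa^2)$ samples, with no assumption on the tree or its edge weights. The dependence on $\kappa$ is also optimal under the bipartite planted clique conjecture. The analysis rests on a Slepian-type comparison between Ising models on different trees.

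## 1 Introduction

Latent tree models explain the dependence among observed variables through unobserved ancestors, and they underlie much of statistical phylogenetics. The basic discrete example is the zero-field Ising model on a tree, also called the Cavender–Farris–Neyman model.

The tree itself cannot always be recovered, since very short and very long edges leave little trace in a finite sample. One can still ask for a model whose leaf distribution is close to the true one. This goal makes sense for all edge weights, and it is the one we pursue.

Choo, Dagan, Daskalakis and Kandiros [10] gave a polynomial-time algorithm that reaches total variation distance $\epsilon$ from $\tilde O(n^{14}/\epsilon^6)$ samples, or from $\tilde O(n^4/\epsilon^2)$ samples when the tree is given. They noted that $\tilde\Theta(n/\epsilon^2)$ samples are necessary and sufficient without computational limits, and they left open whether efficient algorithms need more. Our contributions are as follows.

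- We prove that efficient learners, proper or not, cannot reach a small constant total variation distance from $o(n^2/\log^2 n)$ samples unless the planted clique conjecture fails (Theorem 1).
- We give an algorithm, CoRAL (Conservative Rooted Assembly of Latent trees), that reaches KL divergence $\kappa$ from $\tilde O(n^2/\kappa^2)$ samples. It therefore reaches total variation distance $\epsilon$ from $\tilde O(n^2/\epsilon^4)$ samples (Theorem 4).
- We show that two models on arbitrary trees whose pairwise correlations agree to within $\sigma$ have squared Hellinger distance $O(n\sigma\log(1/\sigma))$. This is sharp up to the logarithm (Corollary 3).

### 1.1 Related Work

Learning evolutionary trees in total variation goes back to Farach and Kannan [15]. Cryan, Goldberg and Goldberg [11] gave a polynomial-time algorithm for the general two-state model, and Mossel and Roch [17] treated larger alphabets under a nonsingularity condition. The closest work is [10], which bounds total variation by $O(Dn^5\sigma)$ for trees of diameter $D$ with $\sigma$-close correlations. For fully observed trees there is no gap, because the Chow–Liu algorithm is nearly sample-optimal [3, 12].

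Fitting all correlations of a fully observed tree to a uniform additive error was studied in [6, 8]. Our fitting step uses the classical reduction from rooted tree metrics to ultrametrics [1]. It assembles local fits around observed vertices, as Chow–Liu grouping does [9].

Our comparison lemmas use the graph foldings of Stallings [19]. One is an analogue of the supermodular comparison of Gaussian vectors [18]. The other extends a channel domination argument of Evans, Kenyon, Peres and Schulman [14]. In the lower bound, we treat rows of an adjacency matrix as samples, following Berthet and Rigollet [2].

## 2 Preliminaries and Problem Statement

**Latent-tree Ising models.** A *model* is a finite forest with edge weights $\theta_e\in[-1,1]$ and with the labels $1,\dots,n$ placed at vertices. One vertex in each component receives an independent uniform spin in $\{\pm1\}$. Spins then propagate along edges, changing sign across $e$ with probability $(1-\theta_e)/2$, independently over edges. Only the labelled spins $x_1,\dots,x_n$ are observed, and we use the same letter for a model and for their law.

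The correlation $C_{ij}=\mathbb E[x_ix_j]$ is the product of the weights on the path from $i$ to $j$, and is zero across components. By inserting edges of weight $0$ and $1$, every model can be written in the form used in [10], a trivalent tree labelled at its leaves.

**Tree metrics.** A model is *ferromagnetic* if all its weights are positive. We then give edge $e$ the length $-\log\theta_e$, so that $d(i,j)=-\log C_{ij}$. Subdividing an edge does not change the law, so every point $z$ of the forest carries a spin $x_z$. In a tree, the paths from $a$ to $i$ and from $a$ to $j$ share a segment of length
$$(i|j)_a=\tfrac12\big(d(a,i)+d(a,j)-d(i,j)\big).$$
We use the standard relations
$$(i|j)_a\ge\min\{(i|k)_a,(k|j)_a\}\ge0,\qquad (b|j)_a+(a|j)_b=d(a,b).\tag{1}$$

**Information measures.** We write $\mathrm{Ent}$ for entropy, $I$ for mutual information, and $h_2$ for the binary entropy function. Logarithms are natural. With $d_H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, we have
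$$\mathrm{TV}^2\le d_H^2\le\min\{\mathrm{KL},\,2\,\mathrm{TV}\}.$$

### 2.1 The Learning Problem

A learner receives $N$ independent samples from an unknown model $P$ and outputs a distribution $Q$ on $\{\pm1\}^n$. It is *efficient* if it runs in polynomial time and $Q(x)$ can be evaluated in polynomial time from its output. It is *proper* if $Q$ is a model. It *achieves* a given accuracy if it does so with probability at least $2/3$ for every $P$.

### 2.2 A Hardness Result

We use two standard conjectures; see [7, Section 2]. In each, no randomized polynomial-time test is supposed to distinguish the two distributions with advantage bounded away from zero.

- **PC.** The distributions are $G(m,1/2)$ with and without a uniformly placed clique of size $K=o(\sqrt m)$.
- **BPC.** The distributions are a uniformly random $m_1\times m_2$ bipartite graph with and without a uniformly placed $K_1\times K_2$ biclique. Here $m_1$ and $m_2$ are polynomially related and $K_i=o(\sqrt{m_i})$.

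**Theorem 1 (Hardness).**

(a) *Under PC, no efficient learner achieves $d_H^2\le1/40$ from $N=o(n^2/\log^2n)$ samples. In particular, none achieves $\mathrm{TV}\le1/80$.*

(b) *Let $1/\mathrm{poly}(n)\le\kappa\le1/40$. Under BPC, no efficient learner achieves $d_H^2\le\kappa$ from $N=o(n^2/(\kappa^2\log^2n))$ samples. The same holds for $\mathrm{KL}(P\|Q)\le\kappa$ and for $\mathrm{TV}\le\kappa/2$.*

The proof is in Appendix D. The hard models have about $n/\log n$ small subtrees, each of which changes sign with a small probability $p$. Finding one of these subtrees from $o(1/p^2)$ samples amounts to detecting a planted clique. Yet missing them costs about $np/\log n$, because the probabilities of distinct rare events add.

### 2.3 The CoRAL Algorithm

The input consists of estimates $\hat C_{ij}$ and a tolerance $\sigma$. Set
$$C^+_{ij}=|\hat C_{ij}|+\sigma,\qquad C^-_{ij}=\max\{|\hat C_{ij}|-\sigma,\,0\}.$$
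The algorithm fits the part of the tree near a *center* $a$ and passes each remaining part to a closer center. It is designed never to overestimate the magnitude of a correlation.

**Procedure** $\mathrm{Grow}(a,W,b)$. Here $W$ is a set of labels and $b$ is the previous center, which may be absent. The output is a ferromagnetic forest labelled by $a$, $W$ and $b$.

1. For distinct $i,j\in W\cup\{b\}$, put $L_{ij}=\max\{1,\,C^-_{ij}/(C^+_{ai}C^+_{aj})\}$. Let $S_{ij}$ be the maximum of $\min_l L_{i_{l-1}i_l}$ over all chains $i=i_0,\dots,i_m=j$ in $W\cup\{b\}$.
2. Partition $W$ into groups $W_1,W_2,\dots$ as follows. Let $a_t$ be an unassigned label maximizing $C^+_{aa_t}$. The group $W_t$ consists of $a_t$ and all other unassigned $j$ with $S_{a_tj}\ge2/C^+_{aa_t}$.
3. If $C^+_{aa_t}\ge20\sigma$, call the group *attached* and let $F_t=\mathrm{Grow}(a_t,W_t\setminus\{a_t\},a)$. Otherwise, obtain $F_t$ from the same call with no previous center.
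4. If $b$ is present, add the attached group $W_0=\{b\}$, with $a_0=b$. Let $F_0$ be a single edge $ab$ of weight $C^-_{ab}$.
5. Take the disjoint union of the point $a$ and the forests $F_t$, and identify all copies of $a$. For each pair of attached groups $s,t$, identify the initial segments of length $\frac12\log S_{a_sa_t}$ of the paths from $a$ to $a_s$ and from $a$ to $a_t$. Return the result.

CoRAL calls $\mathrm{Grow}(1,\{2,\dots,n\})$ with no previous center. It sets $\hat s_{a_t}=\hat s_a\,\mathrm{sgn}(\hat C_{aa_t})$ whenever a group $t\ge1$ is attached, and gives all other centers the sign $+1$. Finally, it moves each label $i$ to the end of a new pendant edge of weight $(1-\sigma)\hat s_i$.

Every label is a center exactly once, and step 1 is a maximum spanning tree computation. The total cost is therefore $O(n^3)$ operations on real numbers.

## 3 Performance Analysis of CoRAL Given Accurate Correlations

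**Theorem 2.** *Let $P$ be any model, and suppose that $|\hat C_{ij}-C_{ij}|<\sigma\le1/400$ for all $i\ne j$. Then the output $Q$ of CoRAL satisfies*
$$\mathrm{KL}(P\|Q)=O\big(n\sigma\log(1/\sigma)+n^2\sigma^2\big),$$
*with an absolute implied constant.*

**Proof outline.** For ferromagnetic models, the argument has three parts.

- The output satisfies $C^Q\le C^P\le C^Q+100\sigma$ entrywise (Proposition A.1).
- The inequality $C^Q\le C^P$ implies $\mathrm{KL}(P\|Q)\le\mathrm{Ent}(Q)-\mathrm{Ent}(P)$, even when the trees differ (Proposition B.2).
- This entropy difference is $O(n\sigma\log(1/\sigma)+n^2\sigma^2)$ (Proposition C.2).

The parts are combined, and general weights are handled, at the end of Appendix C.

**Corollary 3 (Localization).** *If the correlations of two models $P,P'$ agree to within $\sigma\le1/2$, then $d_H^2(P,P')=O(n\sigma\log(1/\sigma))$.*

*Proof.* The claim is trivial if $n\sigma>1$ or $\sigma>1/800$. Otherwise, run CoRAL on $C^P$ with tolerance $2\sigma$. Theorem 2 applies to both models with the same output, and the triangle inequality for $d_H$ gives the bound. ∎

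To see that this is nearly sharp, take $n/2$ independent pairs, with correlation $1$ in $P$ and $1-\sigma$ in $P'$. Then $d_H^2=\Omega(\min\{1,n\sigma\})$.

## 4 Performance Analysis of CoRAL in the Finite Sample Setting

**Theorem 4.** *Let $\kappa,\zeta\in(0,1/2)$. Given the empirical correlations of*
$$N=O\!\left(\frac{n^2}{\kappa^2}\,\log^2\frac n\kappa\,\log\frac n\zeta\right)$$
*samples from any model $P$, CoRAL outputs a model $Q$ with $\mathrm{KL}(P\|Q)\le\kappa$ with probability at least $1-\zeta$. The total number of operations is $O(Nn^2)$.*

*Proof.* Take $\sigma=c\kappa/(n\log(n/\kappa))$, where the constant $c$ is small enough that the bound in Theorem 2 is at most $\kappa$. By Hoeffding's inequality, the hypothesis of that theorem fails with probability at most $n^2e^{-N\sigma^2/2}$. This is at most $\zeta$ for the stated $N$. ∎

**Remark.** Under PC, Theorems 1 and 4 show that efficient learning to a small constant total variation distance takes $\tilde\Theta(n^2)$ samples, against $\tilde\Theta(n)$ for unrestricted learning. Under BPC, the efficient sample complexity in KL divergence or squared Hellinger distance is $\tilde\Theta(n^2/\kappa^2)$ throughout the range of Theorem 1(b).

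## 5 Conclusion and Future Directions

**Conclusion.** Assuming the planted clique conjecture, latent-tree Ising models with unknown topology have a quadratic statistical-computational gap. A proper learner that uses only pairwise correlations attains the computational limit up to logarithmic factors.

**Future Directions.** In total variation, our bounds match in $n$ but not in $\epsilon$: they are $n^2/\epsilon^2$ and $n^2/\epsilon^4$. Our lower bound also relies on the tree being unknown, so the question of [10] for a given tree remains open. Finally, our comparison lemmas use sign symmetry, and it would be useful to extend them to models with external fields.

# Appendix

## A Algorithmic Details

**Proposition A.1.** *Let $C$ be the correlation matrix of a connected ferromagnetic model, and suppose that $C^-\le C\le C^+$. Then Grow is well defined, and the correlations $R$ of its output satisfy $R\le C\le R+98\sigma$. After pendant edges of weight $1-\sigma$ are added, the same holds with $100\sigma$.*

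*Proof.* Consider one call, with center $a$, and write $u_j=C^+_{aj}$. Distances and products $(\cdot|\cdot)$ refer to the true tree. We use throughout that $C^+-C^-\le2\sigma$.

**The matrix $S$.** By construction, $S_{ij}\ge\min\{S_{ik},S_{kj}\}$. Hence the smallest of the three values on any triple is attained twice. We also have $L_{ij}\le C_{ij}/(C_{ai}C_{aj})=e^{2(i|j)_a}$. Together with (1) and $S\ge L$, this gives
$$1\le S_{ij}\le\frac{C_{ij}}{C_{ai}C_{aj}},\qquad C_{ij}\le S_{ij}u_iu_j+2\sigma.\tag{2}$$

**The previous center.** Suppose that $b$ is present, and let $j\in W$. Steps 2 and 3 of the parent call give $u_b\ge20\sigma$ and $C_{bj}\le u_b$. In particular, $C_{ab}\ge0.9u_b$. Applying (2) in the parent call gives
$$C_{aj}\ge(2/u_b)\,C_{ab}C_{bj}\ge1.8\,C_{bj}.$$
We claim that
$$S_{bj}u_b\le\tfrac23,\qquad S_{bj}u_j<2.\tag{3}$$
Indeed, (2) gives $S_{bj}u_b\le1/(1.8\cdot0.9)<2/3$. This also proves the second bound when $u_j\le u_b$. When $u_j>u_b$, we have $C_{aj}\ge0.9u_j$, and (2) gives $S_{bj}u_j\le1/0.81$.

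**Distinct groups.** Let $i\in W_s$ and $j\in W_t$ with $s\ne t$. We claim that
$$S_{ij}=S_{a_sa_t},\qquad S_{ij}\max\{u_i,u_j\}<2.\tag{4}$$
Suppose first that $1\le s<t$. Both $S_{a_sj}$ and $S_{a_sa_t}$ are below $2/u_{a_s}$. The values $S_{a_si}$ and $S_{a_tj}$, when their two indices differ, are at least $2/u_{a_s}$. Hence $S_{ij}=S_{a_sj}=S_{a_sa_t}$, and the inequality follows from $u_i,u_j\le u_{a_s}$. For $s=0$, the same argument applies with (3).

**Gluing.** We argue by induction over the recursion. In an attached $F_t$, the path from $a$ to $a_t$ has length $-\log C^-_{aa_t}\ge d(a,a_t)$. By (2), this is at least $\frac12\log S_{a_sa_t}$ for every $s\ne t$.

A branch of $F_t$ leading to a label $j$ leaves this path within distance $(a|j)_{a_t}$ of $a_t$, by (2) in the child call. Its distance from $a$ is therefore at least
$$d(a,a_t)-(a|j)_{a_t}=(a_t|j)_a\ge\tfrac12\log S_{a_tj}\ge\tfrac12\log S_{a_sa_t}.$$
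So step 5 identifies only unbranched initial segments. The identifications are consistent because $S_{ij}\ge\min\{S_{ik},S_{kj}\}$, and the result is a forest. Correlations inside each $F_t$ are unchanged. Writing $v_j=R_{aj}$, labels in different groups satisfy $R_{ij}=S_{ij}v_iv_j$.

**Errors.** By induction, $v_j\le C_{aj}$. Hence (2) gives $R\le C$. For labels in different groups, (2) also gives
$$C_{ij}-R_{ij}\le2\sigma+S_{ij}u_j(u_i-v_i)+S_{ij}u_i(u_j-v_j).\tag{5}$$

We show by induction that every pair containing the previous center has error at most $22\sigma$. The pair $(a,b)$ has error at most $2\sigma$. For $j\in W$, we have $C_{aj}-v_j\le22\sigma$: this is the inductive hypothesis if the group of $j$ is attached, and it follows from $u_j<20\sigma$ otherwise. Thus $u_j-v_j\le24\sigma$, while $u_b-v_b\le2\sigma$. Now (3) and (5) give
$$C_{bj}-R_{bj}\le2\sigma+4\sigma+16\sigma=22\sigma.$$

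For other pairs in different groups, (4) and (5) bound the error by $2\sigma+48\sigma+48\sigma=98\sigma$. Pairs within a group are covered by induction. The final pendant edges lower each correlation by at most $2\sigma$. ∎

## B Comparing Models on Different Trees

All models in this section are ferromagnetic. A *fold* identifies two edges $vv_1$ and $vv_2$ of equal length, merging $v_1$ with $v_2$. A *shortening* decreases the length of one edge. Neither operation increases any distance.

**Lemma B.1 (Folding).** *Let $T,T'$ be trees with the same labels, and suppose that $d_T\ge d_{T'}$ on all pairs of labels. Then finitely many subdivisions, shortenings and folds turn $T$ into a tree that embeds isometrically in $T'$, respecting the labels. That tree has the same law as $T'$.*

*Proof.* Let $\phi$ send each label of $T$ to its position in $T'$. This map is 1-Lipschitz, and we extend it to the other vertices one at a time. For a new vertex $v$, consider the balls $B(\phi(u),d_T(u,v))$ over the vertices $u$ already mapped. They meet pairwise. By the Helly property of subtrees they have a common point, which we take as $\phi(v)$.

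Shorten each edge $uv$ to length $d_{T'}(\phi(u),\phi(v))$, contract edges of length zero, and map each remaining edge onto the corresponding path. After both trees are subdivided, every edge maps isometrically onto an edge. Whenever two edges at a common vertex have the same image, fold them. Each fold removes an edge, so the process ends. The final map sends paths without backtracking to paths without backtracking, and is therefore an isometric embedding. ∎

A function $f$ on $\{\pm1\}^n$ is *supermodular* if $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$ for all $x,y$.

**Proposition B.2.** *Let $P$ be connected, and suppose that $C^Q\le C^P$ entrywise. Then $\mathbb E_Qf\le\mathbb E_Pf$ for every supermodular $f$. If $Q$ has full support, then*
$$\mathrm{KL}(P\|Q)\le\mathrm{Ent}(Q)-\mathrm{Ent}(P).$$

*Proof.* We may assume that $Q$ is connected, by joining its components with long edges and letting their lengths tend to infinity. By Lemma B.1, it suffices to check one operation.

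Spins can be generated by letting each edge copy its input with probability $\theta_e$ and draw a fresh uniform spin otherwise. Under this coupling, the spins in a subtree are nondecreasing in the spin at its root. Consequently, averaging $f$ over two disjoint subtrees, given the spins at their roots, yields a supermodular function of those two spins. When the marginals of the two spins are fixed, the expectation of this function is nondecreasing in their correlation.

A shortening increases the correlation between the ends of an edge and preserves their marginals. For a fold, condition on all spins in the part of the tree that contains $v$ once the two edges are removed. The fold preserves the conditional marginals of $x_{v_1}$ and $x_{v_2}$ and makes these spins equal. So neither operation decreases $\mathbb Ef$.

Ferromagnetic Ising laws are log-supermodular, and marginals of log-supermodular laws are log-supermodular [16]. We may therefore take $f=\log Q$, which gives
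$$\mathrm{KL}(P\|Q)=-\mathrm{Ent}(P)-\mathbb E_P\log Q\le-\mathrm{Ent}(P)-\mathbb E_Q\log Q.\qquad∎$$

**Lemma B.3.** *Let $T,T'$ be trees labelled by $\{r\}\cup J$. Suppose that $d_T(r,j)\le d_{T'}(r,j)$ for all $j\in J$, and that $(i|j)^T_r\le(i|j)^{T'}_r$ for all distinct $i,j\in J$. Then $I_{T'}(x_r;x_J)\le I_T(x_r;x_J)$.*

*Proof.* Move each $j\in J$ to the end of a new pendant edge of $T$, so that $d_T(r,j)=d_{T'}(r,j)$. This preserves the products $(i|j)_r$ and cannot increase the information. Now $d_T\ge d_{T'}$ on all pairs. Apply Lemma B.1. Since distances never increase, every operation must preserve all distances from $r$ to $J$.

A shortening of this kind acts on an edge with no labels beyond it, as seen from $r$, so it does not change the law. For a fold with $r$ on the side of $v_1$, there can be no label on the side of $v_2$, and again the law is unchanged.

It remains to consider a fold of two edges of weight $\theta$ that point away from $r$. Let $Y_1,Y_2$ be the labelled spins beyond $v_1,v_2$. By data processing, it suffices to show that the folded channel $x_v\mapsto(Y_1,Y_2)$ is a garbling of the unfolded one. By Blackwell's theorem [5], this holds if the posterior mean $M=\mathbb E[x_v\mid Y_1,Y_2]$ decreases in convex order. Since $M$ is symmetric, it is enough to show this for $|M|$.

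Let $m_l=\mathbb E[x_{v_l}\mid Y_l]$. By sign symmetry, the pair $(|m_1|,|m_2|)$ is independent of $(x_v,x_{v_1},x_{v_2})$ and has the same law in both models. Condition on its value $(\alpha,\beta)$, say with $\alpha\ge\beta$. The signs of $m_1,m_2$ are sufficient statistics, and they are noisy copies of $x_{v_1},x_{v_2}$ with correlations $\alpha,\beta$. Hence
$$|M|=\frac{\theta(\alpha\pm\beta)}{1\pm\gamma\alpha\beta}\quad\text{with probability}\quad\frac{1\pm\gamma\alpha\beta}{2},$$
where $\gamma=\theta^2$ before the fold and $\gamma=1$ after it. Both laws have mean $\theta\alpha$. The values taken after the fold lie between the two values taken before it, which proves the convex ordering. ∎

## C The Entropy Bound

We need one standard fact. Let $a,b$ be points of a ferromagnetic tree with correlation at most $w$, and condition on any spins off the path between them. The joint law of $(x_a,x_b)$ is then a product of edge transition matrices and positive diagonal matrices. Birkhoff's contraction coefficient, $\tanh(\frac14|\log(\text{cross ratio})|)$, is submultiplicative and is unaffected by diagonal scaling [4]. It equals $\theta_e$ for an edge, so it is at most $w$ for this joint law. It follows that, under the conditioning:

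- **(F1)** $\big|\mathbb E[x_a\mid x_b=1]-\mathbb E[x_a\mid x_b=-1]\big|\le2w$.
- **(F2)** If $w\le1/2$, the two conditional laws of $x_a$ have likelihood ratios at most $\big(\frac{1+w}{1-w}\big)^2\le1+16w$.

**Lemma C.1 (Sliding a subtree).** *Consider a ferromagnetic tree with labelled spins $x_r$ and $X$. Let $z'$ lie on the path from $r$ to $z$, with $d(z',z)=\delta\le1$ and $w=e^{-d(r,z')}$. Attach a further tree through an edge of weight $\theta$. Write $Y$ for its labelled spins when it is attached at $z$, and $Y'$ when it is attached at $z'$. Then*
$$I(x_r;X,Y')-I(x_r;X,Y)\le512\,\theta^2w^2\delta+h_2(\delta/2)\,\mathbf 1\{\theta w>1/4\}.$$

*Proof.* By continuity, we may assume that the labels of $X$ lie on pendant edges of positive length. Let $\xi=x_zx_{z'}$, so that $\Pr[\xi=-1]\le\delta/2$. Given $(X,x_{z'})$, the spin $x_r$ is independent of $(x_z,Y)$.

*Case $\theta>1/2$.* We can couple the two models so that $Y'=\xi Y$. The left side is then at most $I(x_r;\xi\mid X,Y)\le h_2(\delta/2)$. This suffices if $w>1/2$.

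If $w\le1/2$, every law of $x_r$ given $(X,Y,\xi)$ is a mixture of its two laws given $(X,x_{z'})$. By (F2), the $\chi^2$-divergence between two such mixtures is at most $256w^2$, and hence so is their KL divergence. Using the law given $\xi=1$ as the reference measure, we obtain
$$I(x_r;\xi\mid X,Y)\le256w^2\Pr[\xi=-1]\le512\,\theta^2w^2\delta.$$

*Case $\theta\le1/2$.* The variable $y=|\mathbb E[x_z\mid Y]|$ is at most $\theta$. It is independent of the main tree and has the same law for both attachments. Fix $X$ and $y$, and put
$$\pi_\pm=\Pr[x_r=\pm1\mid X],\qquad a_\pm=\mathbb E[x_z\mid X,x_r=\pm1],$$
$$\bar a=\pi_+a_++\pi_-a_-,\qquad\Delta=a_+-a_-.$$
Let $g(s)=-h_2((1+ys)/2)$. The conditional information between $x_r$ and $Y$ equals
$$\pi_+g(a_+)+\pi_-g(a_-)-g(\bar a)=\pi_+\pi_-\Delta^2\,g[a_-,\bar a,a_+],\tag{6}$$
where the last factor is a second divided difference. Primes will denote the same quantities for $z'$.

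On $[-1,1]$, we have $|g''|\le2\theta^2$ and $|g'''|\le\theta^2$. So the divided difference is at most $\theta^2$, and it changes by at most $\theta^2\max_\pm|a_\pm-a'_\pm|$ when $z$ is replaced by $z'$. By (F1), $|\Delta|,|\Delta'|\le2w$. With $p_X=\Pr[\xi=-1\mid X]$, we have $\pi_\pm|a_\pm-a'_\pm|\le2p_X$. Moreover,
$$2\pi_+\pi_-|\Delta-\Delta'|=|\mathrm{Cov}(x_r,\,x_z-x_{z'}\mid X)|\le4w\,p_X,$$
because $|\mathbb E[x_r\mid X,x_{z'}]-\mathbb E[x_r\mid X]|\le2w$ by (F1). Therefore (6) changes by at most $16\theta^2w^2p_X$. Averaging over $X$ and $y$ gives the bound $8\theta^2w^2\delta$. ∎

**Proposition C.2.** *Let $P,Q$ be ferromagnetic, with $P$ connected. Suppose that $C^Q\le C^P\le C^Q+\tau$ entrywise, where $\tau\le1/4$. Then*
$$\mathrm{Ent}(Q)-\mathrm{Ent}(P)=O\big(n\tau\log(1/\tau)+n^2\tau^2\big).$$

*Proof.* Choose a point $o$ in each component of $Q$. Order the labels so that, within each component, the distance from $o$ is nondecreasing. Fix a label $r$, and let $J$ be the set of earlier labels. By the chain rule, it suffices to show that
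$$I_P(x_r;x_J)\le I_Q(x_r;x_J)+O\big(\tau\log(1/\tau)+n\tau^2\big).\tag{7}$$
We deform $Q$, at small cost, into a tree that is at least as informative as a slightly noisier version of $P$.

**Step 1: Levels.** Let $J_0=\{j\in J:C^Q_{rj}<\tau\}$ and $J_1=J\setminus J_0$. For $j\in J_1$, let $t_j=(j|o)^Q_r$. This is the distance from $r$ at which the path to $j$ leaves the path to $o$.

Since $j$ precedes $r$, we have $d_Q(r,j)\le2t_j$. We also have $t_j\le d_Q(r,j)\le\log(1/\tau)$. Hence
$$d_Q(r,j)-d_P(r,j)\le\tau/C^Q_{rj}\le\min\{1,\tau e^{2t_j}\}.$$
Call $k(j)=\lfloor t_j\rfloor$ the *level* of $j$. Put $\delta_0=0$, and $\delta_k=\min\{1,\tau e^{2k+2}\}$ for $k\ge1$.

Form $P'$ from $P$ by moving the label $r$ to the end of a new pendant edge of length $e^2\tau$. This lowers $I(x_r;x_J)$ by at most the entropy of the sign change on that edge, which is $O(\tau\log(1/\tau))$. Since $d_P(i,j)\le d_Q(i,j)$, all $i,j\in J_1$ satisfy
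$$d_{P'}(r,j)\ge d_Q(r,j)-\delta_{k(j)},\qquad(i|j)^{P'}_r\ge\Big((i|j)^Q_r-\delta_{\max\{k(i),k(j)\}}\Big)_+.\tag{8}$$

**Step 2: Deformation.** Restrict $Q$ to the subtree spanned by $r$ and $J_1$, and call the distance from $r$ *depth*. We process the occupied levels $k\ge1$ in increasing order. The step for level $k$ moves the subtree carrying $B_k=\{j\in J_1:k(j)\ge k\}$ rigidly, so that its depths become $\delta_k$ less than they are in $Q$.

Let $i_k$ maximize $t_i$ over $i\in J_1\setminus B_k$. Put $t^*=t_{i_k}$ and $\delta^*=\delta_{k(i_k)}$, or $t^*=\delta^*=0$ if that set is empty. Before the step, the depths in $B_k$ have already been reduced by $\delta^*$. Its subtree leaves the rest of the tree at depth $t^*-\delta^*$, and has no branching or labels of its own before depth $k-\delta^*$.

Let $s=\max\{t^*,\delta_k\}\le k$. Cut this subtree off at depth $s-\delta^*$, and reattach it on the path back to $r$, at depth
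$$y_k=s-\delta_k=(t^*-\delta_k)_+.$$
If $i_k$ exists, then $t^*\ge k(i_k)\ge\delta^*$. So $y_k\le t^*-\delta^*$, and the new attachment point lies on the path from $r$ to $i_k$.

Lemma C.1 applies with $\delta=\delta_k-\delta^*$, $w=e^{-y_k}$ and $\theta=e^{-(k-s)}$. We have $\theta w\le e^{1-k}$, and therefore $\theta^2w^2\delta\le e^4\tau$. The entropy term of the lemma occurs only for $k\le2$, where $\delta=O(\tau)$. There are at most $\log(1/\tau)$ steps, so together they increase $I(x_r;x_{J_1})$ by $O(\tau\log(1/\tau))$.

Finally, join each $j\in J_0$ directly to $r$ by an edge of weight $2\tau$, and call the resulting tree $T$. Given $x_r$, these new spins are independent of one another and of $x_{J_1}$. Each therefore adds at most $I(x_r;x_j)\le4\tau^2$. Thus
$$I_T(x_r;x_J)\le I_Q(x_r;x_J)+O(\tau\log(1/\tau))+4n\tau^2.\tag{9}$$

**Step 3: Comparison.** We check the hypotheses of Lemma B.3 for $T$ and $P'$. The condition on distances follows from (8) for $j\in J_1$, and from $C^P_{rj}<2\tau$ for $j\in J_0$. Products involving a label of $J_0$ vanish in $T$. If $i$ and $j$ have the same level $k$, then $(i|j)^T_r=(i|j)^Q_r-\delta_k$, and (8) applies.

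For $k(i)<k(j)=k$, we use induction on $k$. Since $(i_k|j)^Q_r=t_{i_k}$, inequality (8) gives
$$(i_k|j)^{P'}_r\ge y_k=(i_k|j)^T_r.$$
For $i\ne i_k$, the cases already treated and (1) give
$$(i|j)^T_r=\min\{(i|i_k)^T_r,\,y_k\}\le\min\{(i|i_k)^{P'}_r,\,(i_k|j)^{P'}_r\}\le(i|j)^{P'}_r.$$
Hence $I_{P'}(x_r;x_J)\le I_T(x_r;x_J)$. Together with Step 1 and (9), this proves (7). ∎

**Proof of Theorem 2.** The output $Q$ has full support because of its pendant edges, so $\mathrm{KL}(P\|Q)$ is continuous in the weights of $P$. The hypothesis is a strict inequality. We may therefore assume that $P$ is connected and has no zero weight.

There are then signs $s_i$ such that $(s_ix_i)_i$ follows a ferromagnetic model with correlations $|C_{ij}|$. Whenever a group is attached, $|\hat C_{aa_t}|\ge19\sigma$, so this estimate has the correct sign. Hence $\hat s=\pm s$ on each component of $Q$. The components are independent and sign-symmetric, so multiplying by $s$ makes both laws ferromagnetic without changing their divergence. Now apply Propositions A.1, B.2 and C.2 with $\tau=100\sigma$. ∎

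## D Hardness Result

We use an intermediate testing problem on $\pm1$ matrices with $n$ columns. Under the null hypothesis, all entries are independent and uniform. Under the planted hypothesis, each row is *marked* with probability $p$ and each column with probability $\rho$, independently. An entry whose row and column are both marked equals $+1$, and the remaining entries are independent and uniform.

**Lemma D.1.** *Fix $B\ge1$, and let $A=144(B+1)$. Suppose that $p\ge n^{-B}$ and $\rho\ge A\log n/n$. Let $q\ge2$ be an integer with $qp\le1$ and $q\rho\le1$. If an efficient learner achieves $d_H^2\le qp/20$ from $N$ samples, then there is a polynomial-time test on $N+\lceil1/p\rceil$ rows with advantage at least $1/4-o(1)$.*

*Proof.* **The test.** Let $\pi=\rho/(1+(q-1)\rho)$, so that $\pi\ge\rho/2$. Independently for each column, assign each of the colors $2,\dots,q$ with probability $\pi$, and *keep* the column otherwise. Call the first $N$ rows training rows and the rest test rows.

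For each row, draw a uniform sign $h$ and independent signs $\xi_2,\dots,\xi_q$. In a training row, $\Pr[\xi_\ell=-1]=p$. In a test row, all $\xi_\ell=1$. Replace the entries of the row by conditionally independent signs with the following means:

- $h\xi_\ell/3$ in a column of color $\ell$;
- $h(1-2e)/3$ in a kept column whose original entry is $e$.

Run the learner on the training rows to obtain $Q$. Let $P_0$ be the star model in which all edge weights are $1/3$, and put
$$G=\{x:Q(x)>(n/p)P_0(x)\}.$$
Declare "planted" if some test row lies in $G$.

**The null case.** A uniform entry $e$ produces a sign of mean $h/3$. So the test rows have law $P_0$ and are independent of $Q$. Since $P_0(G)\le p/n$, the test declares "planted" with probability at most $2/n$.

**The planted case.** Give color $1$ to the kept columns that are marked, and color $0$ to the other kept columns. Color $1$ has probability $(1-(q-1)\pi)\rho=\pi$. The coloring is therefore symmetric under permutations of $1,\dots,q$.

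Set $\xi_1=-1$ in marked rows and $\xi_1=1$ in the others. A forced entry $e=1$ produces a sign of mean $-h/3$. Given the coloring, the training rows are thus independent samples from the following model $P$. The root has spin $h$, and it is joined to $q$ hidden vertices by edges of weight $1-2p$. Leaves of color $\ell\ge1$ are joined to the $\ell$-th hidden vertex, and leaves of color $0$ to the root, all with weight $1/3$.

Let $P_\ell$ be the law of a sample given that $\xi_\ell$ alone is negative. Since $(1-p)^{q-1}\ge1/e$, we have the pointwise bound
$$P\ge\frac pe\sum_{\ell=1}^qP_\ell.\tag{10}$$

By the Chernoff bound, with probability $1-o(1)$ each of the colors $1,\dots,q$ has at least $n\rho/4$ columns. Fix such a coloring. Let $E$ be the event that the $q$ sums of spins over these color classes are neither all positive nor all negative. With $\eta=qe^{-n\rho/72}$, Hoeffding's inequality gives $P_0(E)\le\eta$, and $P_\ell(E)\ge1-\eta$ for $\ell\ge1$.

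The definition of $G$ gives $Q(E\setminus G)\le n\eta/p$. Also, $P\le2Q+2(\sqrt P-\sqrt Q)^2$ pointwise. When the learner succeeds, (10) therefore yields
$$\frac1q\sum_{\ell=1}^qP_\ell(E\setminus G)\le\frac{2e}{qp}\Big(\frac{n\eta}p+\frac{qp}{20}\Big)\le\frac e{10}+o(1),$$
where we used $n\eta/(qp^2)\le n^{1+2B-A/72}=1/n$. Hence $q^{-1}\sum_\ell P_\ell(G)\ge2/3$ for large $n$.

Averaging over the coloring and the training rows gives $\mathbb E[q^{-1}\sum_\ell P_\ell(G)]\ge4/9-o(1)$. The learner does not see the colors, so by symmetry $\mathbb E[P_1(G)]$ obeys the same bound.

With probability at least $1-1/e$, some test row is marked. Given the coloring, the first marked test row has law $P_1$ and is independent of $Q$. The test therefore declares "planted" with probability at least $(1-1/e)(4/9)-o(1)$, which exceeds $1/4$ for large $n$. ∎

**Proof of Theorem 1.** We use the following result of [13]. For a uniformly random $K$-subset of $m$ points, the membership indicators of any $k$ fixed points are within total variation distance $O(k/m)$ of independent Bernoulli$(K/m)$ variables. Write $\rho_0=A\log n/n$, with $A$ as in Lemma D.1.

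(a) Take $B=1$. Since $N+n=o(\rho_0^{-2})$, we can choose $m$ with $N+n=o(m)$ and $m=o(\rho_0^{-2})$. Then $K=\lceil\rho_0m\rceil=o(\sqrt m)$. Put $p=\rho=K/m$ and $q=\lfloor1/\rho\rfloor$, so that $1/2\le qp\le1$.

Given an $m$-vertex graph, take the $\pm1$ adjacency matrix between disjoint sets of $N+\lceil1/p\rceil$ and $n$ vertices. Up to total variation distance $o(1)$, this is an instance of the intermediate problem. Since $1/40\le qp/20$, the learner and Lemma D.1 give a test that contradicts PC.

(b) Choose $B$ with $\kappa\ge n^{1-B}$. For the columns, take
$$m_2=\lceil n^{3/2}\rceil,\qquad K_2=\lceil\rho_0m_2\rceil=o(\sqrt{m_2}),\qquad\rho=K_2/m_2.$$
Put $q=\lfloor1/\rho\rfloor=\Theta(n/\log n)$ and $p_0=20\kappa/q\ge n^{-B}$.

The assumption on $N$ says that $N=o(p_0^{-2})$. We can therefore choose $m_1$ with $N+1/p_0=o(m_1)$ and $m_1=o(p_0^{-2})$. Then $m_1$ and $m_2$ are polynomially related, and $K_1=\lceil p_0m_1\rceil=o(\sqrt{m_1})$. The value $p=K_1/m_1$ satisfies
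$$20\kappa\le qp\le40\kappa\le1.$$

Up to total variation distance $o(1)$, the first $N+\lceil1/p\rceil$ rows and $n$ columns of the bipartite adjacency matrix form an instance of the intermediate problem. The learner and Lemma D.1 give a test that contradicts BPC. ∎
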